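# Remote Strong Coordination below Capacity: A Counterexample and a Short Proof of the Corrected Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder sends a message over a finite memoryless channel while prescribing, given the message, the distribution seen by an outside observer. We show that the region stated for this problem by Cervia, Oechtering and Skoglund is too large, so their main theorem is false. We give a short proof of the correct single-letter region for every message rate different from the capacity of the legitimate channel. At capacity our converse still holds, but it need not be tight.

## I. Introduction

Strong coordination [2] asks that the signals in a network be close in total variation to a prescribed i.i.d. law. Cervia, Oechtering and Skoglund [1] combined this requirement with reliable communication. An encoder and a decoder share randomness and communicate over a noisy channel, and the output seen by a third agent, Eve, must be coordinated with the message. Theorem 1 of [1] states a single-letter description of the achievable region.

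That theorem cannot be proved as stated, because it is false. When Eve sees the same output as the decoder, it allows the message to be hidden from her with no shared randomness, contrary to Shannon's bound on the key length [3].

In this paper we give an explicit counterexample and determine the correct region, under both average and maximal error. Achievability rests on one application of Jensen's inequality, which yields both reliability and coordination. It replaces the three random binning results and the Fourier–Motzkin elimination used in [1]. The converse is a telescoping sum. One case remains open: when the message rate is exactly the channel capacity, we prove the converse but do not characterize the region.

Section II fixes the notation, and Section III presents the model and the results. Sections IV and V contain the achievability and converse proofs.

## II. Notation

Alphabets are finite, logarithms are binary, and $h$ is the binary entropy function. We write $[N]=\{1,\dots,N\}$, $X^t=(X_1,\dots,X_t)$ and $X_t^n=(X_t,\dots,X_n)$. The uniform law of $M$ is $Q_M$, and $P^{\otimes n}$ is the $n$-fold product of a law or a channel. The total variation distance $\mathbb V$ is half the $\ell_1$ distance. For laws $P,P'$ on $\mathcal A$, Fano's inequality applied to a maximal coupling gives

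$$|H(P)-H(P')|\le 1+\mathbb V(P,P')\log|\mathcal A|. \tag{1}$$

## III. System Model and Main Results

### A. System Model

Fix a memoryless channel $\bar P_{YZ|X}$, and let $\kappa=\max_{P_X}I(X;Y)$. As in [1], the message $M^n$ consists of i.i.d. uniform symbols in $[K]$, so its rate is $R_M=\log K$. The common randomness $C$ is uniform and independent of $M^n$, with $H(C)/n\to R_C$. A stochastic encoder maps $(M^n,C)$ to $X^n$, and the decoder maps $(Y^n,C)$ to $\hat M^n$. Eve observes $Z^n$.

For a target $\bar P_{Z|M}$ and a message $\mathbf m\in[K]^n$, put

$$v(\mathbf m)=\mathbb V\big(P_{Z^n|M^n=\mathbf m},\,\bar P_{Z|M}^{\otimes n}(\cdot|\mathbf m)\big),\qquad e(\mathbf m)=\mathbb P\{\hat M^n\ne\mathbf m\mid M^n=\mathbf m\}.$$

**Definition 1.** A triple $(\bar P_{Z|M},R_M,R_C)$ is *achievable* if some sequence of codes satisfies

$$\max_{\mathbf m}v(\mathbf m)\to0,\qquad \mathbb E\,e(M^n)\to0. \tag{2}$$

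The region $\mathcal R$ is the closure of the set of achievable triples. Averaging both quantities in (2) defines $\mathcal R_{\rm av}$, and maximizing both defines $\mathcal R_{\max}$.

Thus $\mathcal R_{\max}\subseteq\mathcal R\subseteq\mathcal R_{\rm av}$. We treat all three because the definition in [1] says "for every message", while the proofs there use averages. Since $K$ is an integer, the closure acts only on the target and on $R_C$.

### B. Main Results

#### 1) The published region

Theorem 1 of [1] asserts that the achievable region is the following set, which we call $\mathcal R_{\rm pub}$. The target must be induced by a channel input, and there must be a variable $W$ with $W-X-YZ$ and $|\mathcal W|\le|\mathcal X||\mathcal Y||\mathcal Z|+1$ such that

$$R_M\le\max_{P_X}\min\{I(X;Y),H(XW|Z)\},\qquad R_C\ge I(W;Z)-I(W;Y). \tag{3}$$

We let the input depend on $M$, and we take the maximum over inputs that induce the target. The counterexample does not depend on these conventions.

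**Proposition 1.** Let $X=(A,B)\in[3]^2$, $Y=Z=A$ and $K=2$, and let $\bar P_{Z|M}(\cdot|m)$ be uniform for both values of $m$. For every $0\le R_C<1$, the triple $(\bar P_{Z|M},1,R_C)$ belongs to $\mathcal R_{\rm pub}$ but not to $\mathcal R_{\rm av}$.

**Remark 1.** The error in [1] is in the elimination of the auxiliary rate $R_F$. Conditions (12a) and (16a) of that paper together require $R_C>R_M+I(X;Z)-I(X;Y)$, and this constraint is omitted. In addition, the sufficient conditions (22a) and (22b) are replaced by their weaker consequence (23).

#### 2) The corrected region

For a law $\pi$ on $[K]$, let $\mathcal S(\pi)$ be the set of pairs $(\bar P_{Z|M},R_C)$, with $R_C\ge0$, for which some law $P_{MWXYZ}=\pi\,P_{WX|M}\,\bar P_{YZ|X}$ satisfies

$$P_{MZ}=\pi\,\bar P_{Z|M}, \tag{4a}$$

$$H(M)\le I(MW;Y), \tag{4b}$$

$$R_C\ge H(M)+I(W;Z|M)-I(MW;Y), \tag{4c}$$

$$|\mathcal W|\le|\mathcal X|+1. \tag{4d}$$

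We call such a law a *witness*. By compactness, $\mathcal S(\pi)$ is closed.

**Theorem 1.** Let $R_M=\log K\ne\kappa$. Then

$$(\bar P_{Z|M},R_M,R_C)\in\mathcal R\iff(\bar P_{Z|M},R_C)\in\mathcal S(Q_M),$$

and the same holds with $\mathcal R_{\rm av}$ in place of $\mathcal R$. The forward implications also hold when $R_M=\kappa$.

With $V=(M,W)$, condition (4c) reads $R_C\ge H(M|Z)+I(V;Z)-I(V;Y)$. Compared with (3), the bound gains the term $H(M|Z)$, and the auxiliary variable must itself carry the message through (4b).

**Remark 2 (What remains true in [1]).** The converse inclusion $\mathcal R_{\rm av}\subseteq\mathcal R_{\rm pub}$ holds. Indeed, (4b) gives $R_M\le I(X;Y)$, and then a new $W$, uniform on $\mathcal X$ and independent of everything else, satisfies (3) for every $R_C\ge0$. Conversely, a triple in $\mathcal R_{\rm pub}$ with $R_M\ne\kappa$ and $R_C\ge\log|\mathcal Z|$ lies in $\mathcal R$, since $W=X$ gives a witness.

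**Remark 3 (The condition $R_M\ne\kappa$ cannot be dropped).** Take the quaternary erasure channel with erasure probability $1/2$, a constant $Z$, and $K=2$. Then $R_M=\kappa=1$, and a uniform $W=X$ independent of $M$ gives a witness. However, with probability tending to $1/2$, at most $n/2-1$ symbols survive. Given such an erasure pattern and $C$, there are at most $2^n/4$ outputs, so decoding succeeds with probability at most $1/4$. Hence no triple with $K=2$ is achievable.

#### 3) Maximal error

**Proposition 2.** Let $R_M=\log K\ne\kappa$. Then $(\bar P_{Z|M},R_M,R_C)\in\mathcal R_{\max}$ if and only if $(\bar P_{Z|M},R_C)\in\mathcal S(\pi)$ for every law $\pi$ on $[K]$. Necessity also holds when $R_M=\kappa$.

**Remark 4.** The regions $\mathcal R$ and $\mathcal R_{\max}$ can differ. Let $Y=Z=X\in[32]$, $K=3$ and $R_C=5$. Let the target be the point mass at $1$ for $m=1,2$, and uniform for $m=3$. For $\pi=Q_M$, the choice $W=X$ gives a witness, since $H(X)\ge5/3>\log3$. For $\pi$ uniform on $\{1,2\}$, the output is constant and (4b) fails.

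*Related work.* The tools we use are known. The code combines Wyner's dummy index [4] and channel resolvability [5], [6] with codewords drawn conditionally on the source, as in [10]. Secrecy with a prescribed output law for Eve was studied by Hou and Kramer [7], and the role of a key in covert communication by Bloch [8]. A key rate similar in form to (4c) appears in [9], for coordination with the decoder's output.

Lemma 1 below is the Jensen argument of Yassaee, Aref and Gohari [11], together with its version for fidelity [12]. The converse uses the sum identity of Csiszár and Körner [13], as does [1], but our auxiliary variable contains the whole message. We are not aware of an earlier correction of [1].

## IV. Achievability

The proof of Theorem 1 has four steps:

1. perturb the witness to make the rate conditions strict;
2. draw one random codebook;
3. obtain reliability and coordination from the lemma below;
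4. fix the codebook and treat the exceptional messages.

**Lemma 1.** Let $P_1,\dots,P_N$ be independent random laws on a finite set, and let $q$ be a positive law on $[N]$. Put $\hat P=\sum_jq_jP_j$ and $\mu=\mathbb E\hat P$. Draw $J\sim q$ independently of these laws, draw $A\sim P_J$, and set

$$\Lambda=\frac{q_JP_J(A)}{\mu(A)}.$$

(i) The *posterior decoder*, which outputs $\hat J=j$ with probability $q_jP_j(A)/\hat P(A)$, satisfies, for every $j$,

$$\mathbb P\{\hat J\ne j\mid J=j\}\le\mathbb E\Big[\frac1{1+\Lambda}\,\Big|\,J=j\Big].$$

(ii) The mixture satisfies

$$\mathbb E\big[\mathbb V(\hat P,\mu)^2\big]\le2\,\mathbb E\Big[\frac{\Lambda}{1+\Lambda}\Big].$$

*Proof.* Let $D=\hat P(A)/\mu(A)$. Conditioning on $(J,P_J,A)$ does not affect the distribution of the other $P_j$, so

$$\mathbb E[D\mid J,P_J,A]\le\Lambda+1.$$

The decoder is correct with probability $\Lambda/D$. By Jensen's inequality, the conditional mean of this quantity is at least $\Lambda/(1+\Lambda)$, which proves (i).

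For (ii), let $F=\sum_a\sqrt{\hat P(a)\mu(a)}$. Given all the $P_j$, the variable $A$ has law $\hat P$. Hence, again by Jensen's inequality,

$$\mathbb EF=\mathbb E\,D^{-1/2}\ge\mathbb E(1+\Lambda)^{-1/2}\ge\mathbb E(1+\Lambda)^{-1}.$$

Factor $\hat P-\mu=(\sqrt{\hat P}-\sqrt\mu)(\sqrt{\hat P}+\sqrt\mu)$ and apply the Cauchy–Schwarz inequality. This gives $\mathbb V(\hat P,\mu)^2\le1-F^2\le2(1-F)$, which proves (ii). ∎

Thus decoding succeeds when $\Lambda$ is large, and the mixture is close to its mean when $\Lambda$ is small.

### A. Achievability Proof of Theorem 1

Take a witness for $\mathcal S(\pi)$ with $\pi=Q_M$. We keep the letter $\pi$ so that the argument can be reused. Since $R_M\le I(MW;Y)\le\kappa$ and $R_M\neq\kappa$, we have $\log K<\kappa$.

#### 1) Strict rate conditions

Toss an independent coin with bias $\lambda\in(0,1)$. On heads, replace both $W$ and $X$ by the same independent capacity-achieving input. Include the coin in the new auxiliary variable $W'$. Conditioning on the coin gives

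$$I(MW';Y')\ge(1-\lambda)I(MW;Y)+\lambda\kappa\ge I(MW;Y),$$

$$I(W';Z'|M)\le I(W;Z|M)+h(\lambda)+\lambda\log|\mathcal Z|.$$

Set

$$\delta=\lambda(\kappa-\log K)>0,\qquad R_L=I(MW';Y')-H(M)-\delta,$$

$$R_C'=R_C+h(\lambda)+\lambda\log|\mathcal Z|+2\delta.$$

By (4b) we have $R_L\ge0$, and by (4c) we have $R_C'+R_L\ge I(W';Z'|M)+\delta$. As $\lambda\to0$, the new target and $R'_C$ tend to the original ones, so it suffices to achieve the new pair. Dropping the primes, we may assume that

$$H(M)+R_L=I(MW;Y)-\delta,\qquad R_C+R_L\ge I(W;Z|M)+\delta. \tag{5}$$

#### 2) Random coding scheme

Let $N_C=\lceil2^{nR_C}\rceil$ and $N_L=\lceil2^{nR_L}\rceil$. For each $(\mathbf m,c,\ell)\in[K]^n\times[N_C]\times[N_L]$, independently draw

$$\mathbf W(\mathbf m,c,\ell)\sim P_{W|M}^{\otimes n}(\cdot|\mathbf m).$$

The encoder privately picks a uniform $L\in[N_L]$, sets $W^n=\mathbf W(M^n,C,L)$, and sends $X^n\sim P_{X|MW}^{\otimes n}(\cdot|M^n,W^n)$. The decoder, knowing $C$, applies the posterior decoder to the pair $(M^n,L)$.

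Averaged over the codebook, $(M^n,W^n,Y^n,Z^n)$ is i.i.d. with law $P_{MWYZ}$.

#### 3) Reliability and coordination

For reliability, fix $C=c$. Apply Lemma 1(i) with $j=(\mathbf m,\ell)$ and $q_j=\pi^{\otimes n}(\mathbf m)/N_L$, where $P_j$ is the law of $Y^n$ given that codeword. Here $\mu=P_Y^{\otimes n}$, and $\Lambda$ equals

$$\Lambda_Y=\frac1{N_L}\prod_{t=1}^n\frac{\pi(M_t)\,P_{Y|MW}(Y_t|M_t,W_t)}{P_Y(Y_t)}. \tag{6}$$

For coordination, fix $M^n=\mathbf m$. Apply Lemma 1(ii) with $j=(c,\ell)$ and uniform $q$, where $P_j$ is the law of $Z^n$ given that codeword. Here $\hat P=P_{Z^n|M^n=\mathbf m}$ and $\mu=\bar P_{Z|M}^{\otimes n}(\cdot|\mathbf m)$, and $\Lambda$ equals

$$\Lambda_Z=\frac1{N_CN_L}\prod_{t=1}^n\frac{P_{Z|MW}(Z_t|M_t,W_t)}{\bar P_{Z|M}(Z_t|M_t)}. \tag{7}$$

By the law of large numbers and (5), we have in probability

$$\tfrac1n\log\Lambda_Y\to\delta,\qquad \tfrac1n\log\Lambda_Z\to I(W;Z|M)-R_C-R_L\le-\delta.$$

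So $\Lambda_Y\to\infty$ and $\Lambda_Z\to0$. By Lemma 1, the mean of $e(M^n)+v(M^n)$ over the message and the codebook is at most some positive $\varepsilon_n\to0$.

#### 4) Coordination for every message

Fix a codebook for which $\mathbb E[e(M^n)+v(M^n)]\le\varepsilon_n$. The messages with $v(\mathbf m)>\sqrt{\varepsilon_n}$ have total probability at most $\sqrt{\varepsilon_n}$. For these messages, let the encoder send $X^n\sim P_{X|M}^{\otimes n}(\cdot|\mathbf m)$ instead, which makes $v(\mathbf m)=0$. With the same decoder, we obtain

$$\max_{\mathbf m}v(\mathbf m)\le\sqrt{\varepsilon_n},\qquad \mathbb E\,e(M^n)\le\varepsilon_n+\sqrt{\varepsilon_n}.$$

This proves (2). ∎

### B. Achievability Proof of Proposition 2

Since the pair lies in $\mathcal S(Q_M)$, we again have $\log K<\kappa$. For each type $\pi$ of length $n$, take a witness for $\mathcal S(\pi)$ and apply Step 1 with one fixed $\lambda$. This gives a law $P^\pi$ and a rate $R_L(\pi)$ satisfying (5). The new target, the new $R_C$ and $\delta$ do not depend on $\pi$.

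Encode a message of type $\pi$ as in Step 2, using $P^\pi$ and $R_L(\pi)$. Use the posterior decoder with weights $q_{(\mathbf m,\ell)}$ proportional to $\pi^{\otimes n}(\mathbf m)/N_L(\pi)$, where $\pi$ is the type of $\mathbf m$. The normalizing constant cancels in $\Lambda$. Without that constant,

$$\mu(\mathbf y)\le\sum_\pi(P_Y^\pi)^{\otimes n}(\mathbf y)\le(n+1)^K2^{-nH(\tau_{\mathbf y})},$$

where $\tau_{\mathbf y}$ is the type of $\mathbf y$. Given a message $\mathbf m$ of type $\pi$, it follows that

$$\tfrac1n\log\Lambda_Y\ge\tfrac1n\sum_t\log P^\pi_{Y|MW}(Y_t|m_t,W_t)+H(\tau_{Y^n})-H(\pi)-R_L(\pi)-o(1).$$

The variable $\Lambda_Z$ is still given by (7), now under $P^\pi$.

Given $\mathbf m$, and averaged over the codebook, the triples $(W_t,Y_t,Z_t)$ are independent. Under $P^\pi$, the normalized sum above has mean $-H(Y|MW)$, the type $\tau_{Y^n}$ has mean $P_Y$, and the normalized logarithm of the product in (7) has mean $I(W;Z|M)$. All the variances are $O(1/n)$, uniformly in $\mathbf m$, because $p\log^2p$ is bounded on $[0,1]$.

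Chebyshev's inequality, the uniform continuity of entropy and (5) now show that $\Lambda_Y\ge2^{n\delta/2}$ and $\Lambda_Z\le2^{-n\delta/2}$ with probability tending to one, uniformly in $\mathbf m$. By Lemma 1, the codebook averages of $e(\mathbf m)$ and $v(\mathbf m)$ are at most some $\varepsilon_n\to0$, for all $\mathbf m$.

We finish with Ahlswede's elimination technique [14]. Draw $n^2$ independent codebooks, and select one of them with additional common randomness, which has vanishing rate. By convexity, each of $e(\mathbf m)$ and $v(\mathbf m)$ is now at most an average of $n^2$ independent variables in $[0,1]$ with mean at most $\varepsilon_n$. By Hoeffding's inequality, such an average exceeds $\varepsilon_n+n^{-1/4}$ with probability at most $\exp(-2n^{3/2})$. A union bound over the $2K^n$ averages shows that, for large $n$, one choice of codebooks works for every message. ∎

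## V. Converse

We use Fano's inequality, the bound (1), and the Fenchel–Eggleston theorem [15]. The latter states that every point in the convex hull of a connected compact subset of $\mathbb R^d$ is a convex combination of at most $d$ points of that subset.

### A. Proof of Proposition 1

Take $X$ uniform and independent of $M$. It induces the target. For every $W$,

$$I(X;Y)=\log3,\qquad H(XW|Z)\ge\log3,\qquad I(W;Z)-I(W;Y)=0.$$

So (3) holds with $R_M=1$ and any $R_C\ge0$.

Now take any triple that is achievable on average over this channel, and write $\bar H$ for entropy under $Q_M\bar P_{Z|M}$. Then $\mathbb V\big(P_{M^nZ^n},(Q_M\bar P_{Z|M})^{\otimes n}\big)=\mathbb E\,v(M^n)\to0$. By (1), the equality $Z^n=Y^n$, and Fano's inequality,

$$n\bar H(M|Z)=H(M^n|Z^n)+o(n)\le H(C)+H(M^n|Y^nC)+o(n)\le nR_C+o(n).$$

The condition $R_C\ge\bar H(M|Z)$ is closed, so it holds throughout $\mathcal R_{\rm av}$. For the uniform target it reads $R_C\ge1$. ∎

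### B. Converse Proof of Theorem 1 and Proposition 2

Let $M^n$ be i.i.d. with any law $\pi$, and suppose that $\mathbb E\,v(M^n)\to0$ and $\mathbb E\,e(M^n)\to0$. We show that $(\bar P_{Z|M},R_C)\in\mathcal S(\pi)$. Since $\mathcal S(\pi)$ is closed, the choice $\pi=Q_M$ gives the converse of Theorem 1. Codes that meet the maximal criteria satisfy the hypothesis for every $\pi$, so the converse of Proposition 2 follows as well.

Let $T$ be uniform on $[n]$ and independent of everything else. Define

$$S=(M^n,C),\qquad W_t=(S,Z^{t-1},Y_{t+1}^n),\qquad W=(W_T,T),$$

and $(M,X,Y,Z)=(M_T,X_T,Y_T,Z_T)$. Then $M$ is a function of $W$. The channel is memoryless and has no feedback, so the joint law has the form $\pi P_{WX|M}\bar P_{YZ|X}$.

The law of $(M^n,Z^n)$ is within $o(1)$ of $(\pi\bar P_{Z|M})^{\otimes n}$ in total variation. Hence $P_{MZ}\to\pi\bar P_{Z|M}$, and (1) gives $H(Z^n|M^n)=nH(Z|M)+o(n)$.

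#### 1) Rate of the message

By Fano's inequality,

$$nH(M)\le I(M^n;Y^n|C)+o(n)\le nH(Y)-H(Y^n|S)+o(n). \tag{8}$$

Moreover,

$$H(Y^n|S)=\sum_tH(Y_t|SY_{t+1}^n)\ge\sum_tH(Y_t|W_t)=nH(Y|MW).$$

This proves (4b) up to $o(1)$.

#### 2) Rate of common randomness

We have

$$nR_C+o(n)\ge I(C;Z^n|M^n)=nH(Z|M)-H(Z^n|S)+o(n). \tag{9}$$

By the chain rule,

$$H(Z^tY_{t+1}^n|S)-H(Z^{t-1}Y_t^n|S)=H(Z_t|W_t)-H(Y_t|W_t).$$

The left side telescopes when we sum over $t$, so

$$H(Z^n|S)-H(Y^n|S)=n\,[H(Z|MW)-H(Y|MW)]. \tag{10}$$

Combining (8), (9) and (10), we get

$$R_C-H(M)\ge H(Z|M)-H(Y)-H(Z|MW)+H(Y|MW)-o(1).$$

This is (4c) up to $o(1)$.

#### 3) Cardinality bound

Fix $m$ with $\pi(m)>0$. Map each input law $p$ to the vector formed by $|\mathcal X|-1$ coordinates of $p$ and the entropies of $Y$ and $Z$ under $p$. The image of this map is a connected compact subset of $\mathbb R^{|\mathcal X|+1}$.

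By the Fenchel–Eggleston theorem, $|\mathcal X|+1$ values of $W$ suffice to preserve $P_{X|M=m}$, $H(Y|W,M=m)$ and $H(Z|W,M=m)$. Using the same labels for every $m$ gives (4d) and leaves every quantity in (4a)–(4c) unchanged.

The resulting laws lie in a fixed compact simplex, and any limit point as $n\to\infty$ is a witness. ∎
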